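# Exact Convergence Order and Hessian Consistency of Symmetric Rank-One Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed quasi-Newton estimators rely on the symmetric rank-one (SR1) update to learn the Hessian from gradients. Existing proofs that it does so assume that the steps are uniformly linearly independent. We show that the algorithm produces this independence by itself. Consider a smooth loss in $p$ variables with nonzero third derivative at the minimizer. For a generic initial matrix and a set of starting points of density one at the minimizer, unmodified SR1 converges and its step directions become periodic with period $p+2$. Its matrices converge to the Hessian, and its order of convergence is exactly the positive root of $\tau^{p+1}=\tau^p+1$. From arbitrary starting points, every convergent run that passes the usual denominator test has at least this order. For analytic losses, almost every such run recovers the Hessian. Consequently, for fixed $p$, the error exponent of the $K$-stage distributed SR1 estimator grows exponentially in $K$, whereas the known exponent is $K+1$.

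## 1. INTRODUCTION

Many statistical estimators are computed by minimizing an empirical loss $\mathcal L(\theta)$ over $\theta\in\mathbb R^p$. Newton's method does this in few iterations, but it needs the Hessian $\ddot{\mathcal L}$, which is costly to form, invert and transmit. Quasi-Newton methods replace the Hessian by a matrix learned from the gradients $\dot{\mathcal L}$. The simplest symmetric method is SR1, which goes back to Davidon's report of 1959 (Davidon, 1991; Broyden, 1967):

$$\theta^{(t+1)}=\theta^{(t)}-\{B^{(t)}\}^{-1}\dot{\mathcal L}(\theta^{(t)}),\qquad B^{(t+1)}=B^{(t)}+\frac{v^{(t)}v^{(t)\top}}{v^{(t)\top}s^{(t)}}.\tag{1.1}$$

Here $s^{(t)}=\theta^{(t+1)}-\theta^{(t)}$ and $v^{(t)}=\dot{\mathcal L}(\theta^{(t+1)})-\dot{\mathcal L}(\theta^{(t)})-B^{(t)}s^{(t)}$.

Wu, Huang and Wang (2023) used quasi-Newton updates to build a distributed quasi-Newton (DQN) estimator for $N=nM$ observations held by $M$ workers. For fixed $p$, they showed that $K$ stages give full statistical efficiency if $N/n^{2K+2}\to0$. Their analysis leaves two questions open. First, it assumes that the quasi-Newton matrices on each worker converge to the Hessian (their Condition (C5)). Second, the same rate would hold if the averaged matrix were never updated, so the gain from updating is unknown. For SR1, both questions ask what (1.1) does near a minimizer.

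The classical local theory of Broyden, Dennis and Moré (1973) does not cover SR1, whose denominator can vanish. Conn, Gould and Toint (1991) proved that $B^{(t)}$ tends to the Hessian under three assumptions on the run: the iterates converge, the denominators are not small, and the steps are uniformly linearly independent. The local theory of Kelley and Sachs (1998) also uses independence. Khalfan, Byrd and Schnabel (1993) found that independence was usually not visible in computations. Assuming bounded positive definite matrices instead, they proved $(p+1)$-step superlinear and $2p$-step quadratic convergence, which gives order $2^{1/(2p)}$. Byrd, Khalfan and Schnabel (1996) treated trust regions.

Other results concern different algorithms. Rodomanov and Nesterov (2021) choose the update directions greedily, and Ye et al. (2021) add a correction step to SR1. Let $\tau_p$ be the positive root of $\tau^{p+1}=\tau^p+1$. Schuller (1974) obtained order at least $\tau_p$ for certain quasi-Newton methods, again assuming independence. Griewank, Schlenkrich and Walther (2006) removed that assumption for a two-sided update that uses Jacobian products. Kumada, Marumo and Takeda (2026) obtained a doubly exponential rate for BFGS using generalized eigenvectors of the Hessian. For BFGS with exact line search, Xu and Hu (2026) showed that the classical product bound on the errors can fail when nothing is assumed about the steps.

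We analyze (1.1) as it stands and obtain three results.

1. From typical starting points near the minimizer, all three assumptions of Conn, Gould and Toint hold automatically. The directions converge to a cycle of length $p+2$, and we determine the exact order and error constants.
2. From any starting point, their first two assumptions imply order at least $\tau_p$. For analytic losses they also imply Hessian consistency, outside a null set of initial values.
3. For fixed $p$, the DQN exponent $K+1$ improves to an exponent of size $\tau_p^K$, which is generically exact.

To our knowledge, the first result is the first local convergence theorem for unmodified SR1 on general nonquadratic losses that assumes nothing about the generated sequence.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendixes.

## 2. METHODOLOGY

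### 2.1. The SR1 Algorithm

Let $p\ge2$ and let $B^{(0)}$ be symmetric. A *run* is the sequence generated by (1.1), continued as long as $B^{(t)}$ is invertible and the denominator is nonzero. By the Sherman–Morrison formula, the matrices $H^{(t)}=\{B^{(t)}\}^{-1}$ obey the inverse SR1 update, so no inversion is needed in practice. The usual denominator test is

$$|v^{(t)\top}s^{(t)}|\ge c\,\|v^{(t)}\|\,\|s^{(t)}\|>0.\tag{2.1}$$

Let $\widehat\theta$ be a local minimizer with $A=\ddot{\mathcal L}(\widehat\theta)$ positive definite. A run is *regular* if it is infinite, converges to $\widehat\theta$, and satisfies (2.1) for all $t$ with some $c>0$. The constant may depend on the run.

The algorithm is affine invariant, and regularity does not depend on the coordinates. We therefore use the standardized quantities

$$f(x)=\mathcal L(\widehat\theta+A^{-1/2}x),\qquad x_t=A^{1/2}(\theta^{(t)}-\widehat\theta),\qquad E_t=A^{-1/2}B^{(t)}A^{-1/2}-I.$$

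Write $s_t=x_{t+1}-x_t$ and $u_t=s_t/\|s_t\|$. Norms are Euclidean or spectral. The distance between the lines spanned by $a$ and $b$ is $d(a,b)=\min_\pm\big\|a/\|a\|\pm b/\|b\|\big\|$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. A *proper algebraic set* is the zero set of a nonzero polynomial, so it is closed and has measure zero.

### 2.2. Napier Cycles

Following Im Hof (1990), we call a sequence of unit vectors $z_t\in\mathbb R^p$ a *Napier cycle* if

$$z_{t+p+2}=z_t,\qquad z_t^\top z_{t+1}\ne0,\qquad z_i^\top z_j=0\ \text{ for }2\le|i-j|\le p.$$

For $p=3$, this is the *pentagramma mirificum* of Napier and Gauss. Any $p$ consecutive vectors form a basis, because the matrix $(z_{i+1}^\top z_j)_{t\le i,j<t+p}$ is triangular with nonzero diagonal.

Informally, these cycles arise in SR1 as follows. The error $E_t$ nearly annihilates the recent steps, and it does so more accurately for later steps. Hence $E_t$ is nearly of rank one, with range orthogonal to $u_{t-1},\dots,u_{t-p+1}$. Since $x_{t+1}\approx E_tx_t$, the next step is nearly orthogonal to these $p-1$ vectors. The earlier step $u_{t-p-1}$ is nearly orthogonal to the same vectors, so $u_{t+1}\approx\pm u_{t-p-1}$.

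### 2.3. Theoretical Properties

We use the following conditions.

- **(C1)** (Nondegeneracy) $\dot{\mathcal L}(\widehat\theta)=0$, $A$ is positive definite, and $\ddot{\mathcal L}$ is Lipschitz near $\widehat\theta$.
- **(C2)** (Nonlinearity) For some integer $q\ge1$, $f$ is $C^{q+2}$ near $0$ and $f(x)=f(0)+\|x\|^2/2+P(x)+o(\|x\|^{q+2})$. Here $P$ is a nonzero homogeneous polynomial of degree $q+2$.
- **(C3)** (Analyticity) $\mathcal L$ is real analytic on $\mathbb R^p$ and is not quadratic.

For a $C^3$ loss, (C2) holds with $q=1$ as soon as one third derivative at $\widehat\theta$ is nonzero. Under (C1), Condition (C3) implies (C2) for some $q$. It covers logistic, probit and Poisson regression.

**Theorem 1.** *Assume (C1) and (C2). There is a proper algebraic set $\mathcal Z$ of pairs $(\xi,E)$, with $\xi\in\mathbb R^p$ and $E$ symmetric, that depends only on $P$ and has the following property. For each $(\xi,E)\notin\mathcal Z$ there is $\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$ and $\|x_0/\varepsilon-\xi\|+\|E_0-E\|<\varepsilon_0$, the run is regular and satisfies (a)–(c).*

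*(a) There is a Napier cycle $(z_t)$, with $P(z_t)\ne0$ for all $t$, such that $d(u_t,z_t)\to0$. In particular, $\liminf_t|\det(u_t,\dots,u_{t+p-1})|>0$.*

*(b) $B^{(t)}\to A$, and $\|B^{(t)}-A\|\asymp\|x_{t-p}\|^q$ as $t\to\infty$.*

*(c) As $t\to\infty$,*

$$\frac{\|x_{t+1}\|}{\|x_t\|\,\|x_{t-p}\|^q}=\frac{(q+2)\,|P(z_{t+2})|\,|z_t^\top z_{t+1}|}{(z_{t+1}^\top z_{t+2})^2}+o(1).\tag{2.2}$$

*Moreover, $\log\|x_{t+1}\|/\log\|x_t\|$ tends to the positive root of $\tau^{p+1}=\tau^p+q$, which is both the Q-order and the R-order.*

*Consequently, for every $B^{(0)}$ outside a proper algebraic set, the starting points with these properties fill a proportion of the ball $\|x_0\|\le\varepsilon$ that tends to one as $\varepsilon\to0$.*

The proof is in Appendix A.1. The initial matrix need not be close to $A$, or even positive definite. For each $P$, the common choice $B^{(0)}=I$ is covered for almost every $A$.

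No local theorem can replace "density one" by "almost every". There can be open sets of starting points, arbitrarily close to $\widehat\theta$, whose second step is arbitrarily long. This is shown at the end of Appendix A.1.

The next theorem places no restriction on the starting point.

**Theorem 2.** *Assume (C1).*

*(a) Along every regular run, $B^{(t)}$ converges, and $\|x_t\|\le\exp(-\gamma\tau_p^t)$ for some $\gamma>0$ and all large $t$.*

*(b) If (C3) also holds, the pairs $(\theta^{(0)},B^{(0)})$ whose run is regular with $\lim B^{(t)}\ne A$ form a Lebesgue null set.*

The proof is in Appendix A.2. By Theorem 1, the order in (a) cannot be improved. Part (b) removes the independence assumption of Conn, Gould and Toint for almost every start. Some exceptions are unavoidable: if $f$ is separable, $E_0$ is diagonal and $x_0$ lies on a coordinate axis, then only one entry of $E_t$ ever changes. For BFGS and DFP, convergence of the matrices to some limit is due to Ge and Powell (1983).

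### 2.4. Distributed Multi-Stage SR1 Estimator

Now let the loss be random, with $p$ fixed and the sample size tending to infinity.

- **(C4)** (Sampling) $\mathcal L$ is $C^3$ near $\theta_0$, and $\widehat\theta\to_p\theta_0$. Uniformly near $\theta_0$, the second and third derivatives of $\mathcal L$ converge in probability to those of a nonrandom $C^3$ function $\mathcal L_0$. The matrix $\Omega=\ddot{\mathcal L}_0(\theta_0)$ is positive definite, and $\dddot{\mathcal L}_0(\theta_0)\ne0$.

**Corollary 1.** *Assume (C4). Suppose that, for some $\varepsilon_n\to0$, $(\theta^{(0)}-\widehat\theta)/\varepsilon_n$ converges in distribution to a vector with a density. For every fixed $B^{(0)}$ outside a proper algebraic set, with probability tending to one, the run is regular and satisfies Theorem 1(a)–(c) with $q=1$. In particular, $H^{(t)}\to\{\ddot{\mathcal L}(\widehat\theta)\}^{-1}$.*

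An asymptotically normal pilot estimator from a small subsample is a typical choice of $\theta^{(0)}$. Applied to any given worker, the corollary proves the Hessian consistency assumed by Wu, Huang and Wang (2023).

Next, let $\mathcal L$ be the global loss and $\widehat\theta_{\rm ge}$ its minimizer. The SR1 version of DQN starts from the average $\widehat\theta_{{\rm stage},0}$ of the local estimators and the average $H_0$ of the local inverse Hessian approximations. Its $K$-stage estimator $\widehat\theta_{{\rm stage},K}$ is the $K$-th iterate of (1.1) on $\mathcal L$, with $B^{(0)}=H_0^{-1}$. Define

$$a_k=1\quad(-p\le k\le0),\qquad a_{k+1}=a_k+a_{k-p}\quad(k\ge0).$$

Then $a_K=K+1$ for $K\le p+1$, and $a_K\asymp\tau_p^K$ as $K\to\infty$.

**Theorem 3.** *Assume (C4) for the global loss, and fix $K\ge1$.*

*(a) Suppose that $\|\widehat\theta_{{\rm stage},0}-\widehat\theta_{\rm ge}\|+\|H_0^{-1}-\ddot{\mathcal L}(\widehat\theta_{\rm ge})\|=O_p(\delta_N)$ with $\delta_N\to0$. Suppose also that, with probability tending to one, (2.1) holds for $t<K$ with a fixed $c$. Then $\|\widehat\theta_{{\rm stage},K}-\widehat\theta_{\rm ge}\|=O_p(\delta_N^{a_K})$.*

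*(b) Suppose instead that $n\to\infty$, $n(\widehat\theta_{{\rm stage},0}-\widehat\theta_{\rm ge})\to_p\mu$ and $n\{H_0^{-1}-\ddot{\mathcal L}(\widehat\theta_{\rm ge})\}\to_pG$. Let the nonrandom pair $(\mu,G)$ lie outside a proper algebraic set determined by $\mathcal L_0$. Then $\|\widehat\theta_{{\rm stage},K}-\widehat\theta_{\rm ge}\|\asymp n^{-a_K}$ with probability tending to one. Hence this difference is $o_p(N^{-1/2})$ if and only if $N/n^{2a_K}\to0$.*

Both results of this subsection are proved in Appendix A.3. Under their conditions, Wu, Huang and Wang obtain $\delta_N=n^{-1}+N^{-1/2}$, and their SR1 proofs also use (2.1). If $N=n^\gamma$, part (a) reduces the sufficient number of stages from about $\gamma/2$ to $O(\log\gamma)$.

Part (b) concerns the regime $M\gg n$, where $\mu$ and $G$ represent the first-order biases of the two averages. The existence and genericity of these limits are hypotheses that must be checked for a given model.

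## 3. ILLUSTRATIVE EXAMPLES

**Example 1 (A planar cycle).** Let $f(x)=\|x\|^2/2+P(x)$ with $P(a,b)=(a^3+2b^3)/3$. Take $x_0=\varepsilon(1,0)$ and $E_0=\delta\begin{pmatrix}1&1\\1&2\end{pmatrix}$, where $\varepsilon\ll\delta\ll1$. The expansions in Appendix A.1 give the leading terms

$$x_1\approx\varepsilon\delta(1,1),\quad x_2\approx\varepsilon\delta^2(0,1),\quad x_3\approx\varepsilon^2\delta^2(-1,1),\quad x_4\approx-3\varepsilon^3\delta^3(1,0),\quad x_5\approx-6\varepsilon^4\delta^5(1,1).$$

The four lines repeat. Without the cubic term, the run would stop at $x_3=0$.

**Example 2 (Orders and exponents).** We have $\tau_p-1\sim(\log p)/p$, while $2^{1/(2p)}-1$ is of order $1/p$.

| $p$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Earlier lower bound $2^{1/(2p)}$ | 1.189 | 1.122 | 1.072 | 1.035 |
| Exact order $\tau_p$ | 1.466 | 1.380 | 1.285 | 1.184 |

For $p=2$, the exponents $a_1,\dots,a_8$ are $2,3,4,6,9,13,19,28$.

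## 4. CONCLUDING REMARKS

Near a minimizer, typical SR1 runs settle into a Napier cycle. This gives independent steps, a consistent Hessian and an exact order of convergence.

Three limitations remain. First, for distant starting points we have proved the order bound and almost-everywhere Hessian consistency, but not periodicity. We do not know whether almost every regular run approaches a Napier cycle. Second, $p$ is fixed, and the DQN exponent improves only when $K>p+1$. Third, the results assume exact arithmetic. A computation may reach machine precision before the cycle appears, so they do not contradict the experiments of Khalfan, Byrd and Schnabel (1993).

## APPENDIX

## Appendix A: Proofs of the Theorems

Write $g_t=\dot f(x_t)$ and $y_t=g_{t+1}-g_t$. Since $(I+E_t)s_t=-g_t$, the update vector $y_t-(I+E_t)s_t$ equals $g_{t+1}$. Define

$$\eta_t=\frac{y_t-s_t}{\|s_t\|},\qquad w_t=\frac{g_{t+1}}{\|s_t\|},\qquad r_t=\|w_t\|,\qquad c_t=\frac{|w_t^\top u_t|}{r_t}.$$

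Then

$$w_t=\eta_t-E_tu_t,\qquad E_{t+1}=E_t+\frac{w_tw_t^\top}{w_t^\top u_t},\qquad E_{t+1}u_t=\eta_t.\tag{A.1}$$

For every vector $v$, it follows that

$$E_{t+1}v=E_tv+w_t\,\frac{\eta_t^\top v-u_t^\top E_tv}{w_t^\top u_t},\qquad \|E_{t+1}v\|\le\frac2{c_t}\big(\|E_tv\|+\|\eta_t\|\|v\|\big).\tag{A.2}$$

Also, $\|\eta_t\|$ is at most the maximum of $\|\ddot f-I\|$ on the segment from $x_t$ to $x_{t+1}$. We call a set *Zariski open* if its complement is algebraic.

### A.1: Proof of Theorem 1

The proof has three parts. Part 1 shows that a run near a cycle stays near it. Part 2 shows that generic runs reach this situation within $p+1$ iterations. Part 3 identifies the limits.

To cover random losses later, we let $f$ vary while $P$ stays fixed. Consider any sequence of problems $(f,x_0,E_0)$, with $\dot f(0)=0$, and of scales $\varepsilon\to0$, such that

$$\omega=\sup_{0<\|x\|\le\sqrt\varepsilon}\|x\|^{-q}\,\|\ddot f(x)-I-\ddot P(x)\|\to0.\tag{A.3}$$

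For a fixed $f$, this follows from (C2). In Parts 1 and 2, $o(1)$ refers to the limit along this sequence and is uniform in the iteration index.

**Part 1.** Let $(\xi,F)$ belong to the set $\mathcal U_0$ of Lemma 1, with associated $\xi_t$, $F_t$ and cycle $(z_t)$. Suppose that

$$x_0/\varepsilon\to\xi,\qquad E_0/\delta\to F,\qquad\delta\to0,\qquad\varepsilon^q/\delta\to0.$$

Put $h_t=\|g_t\|^q$ for $t\ge0$ and $h_t=\delta$ for $t<0$. We show that, far enough along the sequence, the run is infinite and satisfies

$$d(g_t,z_t)+d(u_t,z_t)=o(1),\qquad c_t\ge c,\qquad\|E_t\|\asymp r_t\asymp\frac{\|x_{t+1}\|}{\|x_t\|}\asymp h_{t-p}\tag{A.4}$$

for all $t\ge0$. The constants depend only on $(\xi,F,P)$.

*Step 1 (The first $p$ iterations).* For $0\le t\le p$,

$$x_t=\varepsilon\delta^t\{\xi_t+o(1)\},\qquad E_t=\delta\{F_t+o(1)\}.\tag{A.5}$$

Indeed, suppose this holds for some $t<p$. Then $u_t=-z_t+o(1)$ and $\eta_t=O(\varepsilon^q)=o(\delta)$. Hence $w_t=\delta\{F_tz_t+o(1)\}$, and (A.1) gives the next case.

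*Step 2 (The induction hypothesis).* Choose $c,\sigma>0$ so that any unit vectors $z_i'$ with $d(z_i',z_i)\le2\sigma$ have the following properties:

- $|z_i'^\top z_{i+1}'|\ge c$ and $|P(z_i')|\ge c$;
- any $p$ consecutive ones form a matrix with least singular value at least $c$.

In the rest of Part 1, $C$ and the constants in $O(\cdot)$ depend only on $c$, $p$ and $P$. In particular, they do not depend on the constant $\Lambda$ below.

Suppose that $t\ge p$, that $x_t$ and $E_t$ are defined, and that for $0\le i<t$,

$$\|E_i\|\le\Lambda h_{i-p},\qquad r_i\ge h_{i-p}/\Lambda,\qquad d(g_{i+1},z_{i+1})\le\sigma.\tag{A.6}$$

By Step 1, this holds for $t=p$ with a large fixed $\Lambda$. We prove (A.6) for $i=t$.

Let $\vartheta_i=h_i/h_{i-1}$, so that $\vartheta_0=o(1)$. We argue successively for $i=0,\dots,t-1$. We have $\|E_i\|\le\Lambda\delta=o(1)$, so $\|x_i\|$ and $\|s_i\|$ both equal $\{1+o(1)\}\|g_i\|$, and $\|x_{i+1}\|\le3\|x_i\|$. By (A.3) and (A.1),

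$$\|\eta_i\|\le Ch_i,\qquad r_i\le2\Lambda h_{i-p},\qquad\vartheta_{i+1}\le3\Lambda h_{i-p}.$$

Thus $\|x_i\|$ and $h_i$ decrease geometrically for $i\ge0$, with ratio $o(1)$. Therefore

$$\sum_{i=0}^t(\vartheta_i+h_{i-p})=o(1).\tag{A.7}$$

Moreover, $d(u_i,g_i)\le C\|E_i\|$. Hence $d(u_i,z_i)\le2\sigma$ and $c_i\ge c$ for $i<t$.

*Step 3 (The error is nearly of rank one).* Start from $E_{l+1}u_l=\eta_l$ and apply (A.2) at most $p-1$ times. This gives

$$\|E_iu_l\|\le Ch_l\qquad\text{for }0\le l<i\le\min(t,l+p),\tag{A.8}$$

which is the approximate heredity estimate of Conn, Gould and Toint (1991). If also $i<t$, then (A.1) gives $|w_i^\top u_l|\le Ch_l$.

Put $j=t-p$. Applying (A.8) to the basis $u_j,\dots,u_{t-1}$ gives $\|E_t\|\le Ch_j$. This is the first bound in (A.6), provided $\Lambda\ge C$. Consequently, $s_t$ is defined, $d(u_t,z_t)\le2\sigma$, and $\|\eta_t\|\le Ch_t$.

Let $\nu$ be a unit normal to $u_{j+1},\dots,u_{t-1}$. The singular value bound gives $|\nu^\top u_j|\ge c$ and $|\nu^\top u_t|\ge c$. By (A.8), $E_t$ is $O(h_{j+1})$ on $\nu^\perp$. Since $E_t$ is symmetric, with $\lambda=\nu^\top E_t\nu$ we obtain

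$$E_t=\lambda\nu\nu^\top+O(h_{j+1}),\qquad w_t=-\lambda(\nu^\top u_t)\nu+O(h_{j+1}).\tag{A.9}$$

*Step 4 (The size of $\lambda$).* By (A.1),

$$u_j^\top E_tu_j=u_j^\top\eta_j+\sum_{i=j+1}^{t-1}\frac{(w_i^\top u_j)^2}{w_i^\top u_i}.$$

Each numerator is $O(h_j^2)$. Each denominator has modulus at least $ch_{j-1}/\Lambda$, because $i-p\le j-1$. The sum is therefore $O(\Lambda\vartheta_jh_j)=o(h_j)$.

Since $x_{j+1}=o(\|x_j\|)$, (A.3) gives $y_j-s_j=-\dot P(x_j)+o(\|x_j\|^{q+1})$. Euler's identity $x^\top\dot P(x)=(q+2)P(x)$ and (A.9) now yield

$$\lambda(\nu^\top u_j)^2=h_j\{(q+2)P(-u_j)+o(1)\}.\tag{A.10}$$

Thus $|\lambda|\ge ch_j$. By (A.9), $r_t\ge c^2h_j/2$. This is the second bound in (A.6), provided $\Lambda\ge2/c^2$. It also follows that $d(g_{t+1},\nu)\le C\vartheta_{j+1}$.

*Step 5 (The directions recur).* If $j=0$, Step 1 gives $d(\nu,z_{p+1})=o(1)$. Hence $d(g_i,z_i)=o(1)$ for $0\le i\le p+1$.

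Now let $j\ge1$. For $j\le i\le t-2$, we have $|w_i^\top u_{j-1}|\le Ch_{j-1}$ and $r_i\ge h_{j-2}/\Lambda$. Also $d(w_i,u_{i+1})\le C\|E_{i+1}\|$. Therefore

$$|u_l^\top u_{j-1}|\le C\Lambda(\vartheta_{j-1}+h_{j-1-p})\qquad\text{for }j+1\le l\le t-1.\tag{A.11}$$

These $u_l$ form a well-conditioned basis of $\nu^\perp$. So $d(u_{j-1},\nu)$ and $d(g_{j-1},\nu)$ obey a bound of the same form. Together with Step 4, this gives

$$d(g_{t+1},g_{t-p-1})\le C\Lambda(\vartheta_{j+1}+\vartheta_{j-1}+h_{j-1-p}).\tag{A.12}$$

The same inequality was obtained at the earlier stages of the induction. Sum these inequalities along a residue class modulo $p+2$, down to an index in $\{0,\dots,p+1\}$. By (A.7), $d(g_{t+1},z_{t+1})=o(1)$ uniformly in $t$.

This proves the third bound in (A.6). Hence $c_t\ge c$, the matrix $E_{t+1}$ is defined, and the induction is complete. The remaining lower bound in (A.4) follows from $\|E_t\|\ge r_t-\|\eta_t\|$.

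**Part 2.** We now remove the restrictions on the size of $E_0$.

*Step 1 (An initial error of size $\varepsilon^q$).* Suppose that $x_0/\varepsilon\to\xi$ and $E_0/\varepsilon^q\to G$. Put $\zeta=G\xi-\dot P(\xi)$. Since $g_1=y_0-s_0-E_0s_0$, we have $g_1=\varepsilon^{q+1}\{\zeta+o(1)\}$. If $\zeta^\top\xi\ne0$, then

$$\Big(\frac{x_1}{\varepsilon^{q+1}},\frac{E_1}{\varepsilon^q}\Big)\to R_1(\xi,G):=\Big(\zeta,\ G-\frac{\zeta\zeta^\top}{\zeta^\top\xi}\Big).$$

The set $\mathcal U_1=R_1^{-1}(\mathcal U_0)$ is Zariski open. For $(\xi,G)\in\mathcal U_1$, Part 1 applies from iteration 1, with $(\varepsilon,\delta)$ replaced by $(\varepsilon^{q+1},\varepsilon^q)$.

*Step 2 (A fixed initial error).* Suppose that $x_0/\varepsilon\to\xi$ and $E_0\to E$. Run SR1 on $\|x\|^2/2$ from $(\xi,E)$, and mark its quantities with bars. Assume that its first $p$ updates are defined, which is a Zariski open condition.

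Equations (A.1) and (A.2), with $\eta=0$, give $\bar E_t\bar s_j=0$ and $\bar x_{t+1}^\top\bar s_j=0$ for $j<t<p$. Since $\bar x_{t+1}^\top\bar s_t\ne0$, the vectors $\bar s_0,\dots,\bar s_{p-1}$ form a basis.

By continuity, $x_t/\varepsilon\to\bar x_t$ and $E_t\to\bar E_t$ for $t\le p$. By (A.3),

$$\varepsilon^{-q-1}E_{j+1}s_j=\varepsilon^{-q-1}(y_j-s_j)\to\dot P(\bar x_{j+1})-\dot P(\bar x_j)\qquad(j<p).$$

Equation (A.2) can be written as

$$E_{t+1}s_j=E_ts_j+g_{t+1}\,\frac{(y_t-s_t)^\top s_j-s_t^\top E_ts_j}{g_{t+1}^\top s_t}.$$

Hence, for each $j<p$, the vector $\varepsilon^{-q-1}E_ps_j$ converges to a rational function of $(\xi,E)$. Because the $\bar s_j$ form a basis, $(x_p/\varepsilon,E_p/\varepsilon^q)$ converges to a rational function $R_2(\xi,E)$.

The set $\mathcal U_2=R_2^{-1}(\mathcal U_1)$ is Zariski open. For $(\xi,E)\in\mathcal U_2$, Part 1 applies from iteration $p+1$.

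*Step 3 (These sets are nonempty).* Fix $(\xi,F)\in\mathcal U_0$ with cycle $(z_t)$, take $f=\|x\|^2/2+P$, and let $\sigma'>0$ be small. Part 1 holds along every sequence satisfying its hypotheses. So there is a fixed $\delta>0$ such that, for all small $\varepsilon$, the run from $(\varepsilon\xi,\delta F)$ satisfies (A.4) with $d(g_t,z_t)\le\sigma'$ and $\|E_t\|\le1/2$.

Let $\varepsilon\to0$, and allow constants to depend on $\delta$. By (A.4), $|w_t^\top u_t|\asymp1$ for $t<p$, and $h_t\asymp\varepsilon^q$ for $0\le t\le p$. Hence $|w_t^\top u_t|\asymp\varepsilon^q$ for $p\le t\le2p$.

The expansions above are valid as long as the earlier limiting denominators are nonzero. These lower bounds therefore show, one iteration at a time, that none of the following vanishes:

- the denominators of the quadratic run, which correspond to $t<p$;
- the denominator of $R_1$, which corresponds to $t=p$;
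- the denominators of the recursion (B.1) started at $R_1R_2(\xi,\delta F)$, which correspond to $p<t\le2p$.

The matrices $I+\bar E_t$ are invertible because $\|\bar E_t\|\le1/2$.

By (A.5), the first $p+1$ lines of the resulting cycle are the limits of the lines of $g_{p+1},\dots,g_{2p+1}$. They lie within $\sigma'$ of $z_{p+1},\dots,z_{2p+1}$. The last line is normal to the middle $p-1$ of them, so it lies within $O(\sigma')$ of $z_{2p+2}$. For small $\sigma'$, the form $P$ vanishes on none of these lines.

Thus $(\xi,\delta F)\in\mathcal U_2$, and both $\mathcal U_2$ and $\mathcal U_1$ are nonempty. Let $\mathcal Z$ be the complement of $\mathcal U_2$. The number $\varepsilon_0$ exists because otherwise a sequence of exceptions would contradict Step 2.

**Part 3.** Fix one of these runs and let $t\to\infty$. It is regular by (A.4), which also gives (b).

The right side of (A.12) is summable. So the lines of $g_t$, and hence those of $u_t$, converge along each residue class modulo $p+2$. Denote the limits by $z_t$ from now on. They satisfy the orthogonality relations by (A.11). By the choice of $\sigma$, we have $z_t^\top z_{t+1}\ne0$ and $P(z_t)\ne0$. This proves (a).

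The relative errors in (A.9) and (A.10) are controlled by $\vartheta_j$, $\vartheta_{j+1}$, $h_{j-p}$ and the Taylor remainder of $f$ at scale $\|x_j\|$. All of these tend to zero as $t\to\infty$. Up to sign, $\nu$, $u_t$ and $u_j$ approach $z_{t+1}$, $z_t$ and $z_{t-p}=z_{t+2}$. This gives (2.2).

Put $\beta_t=-\log\|x_t\|$. Then $\beta_t\to\infty$ and $|\beta_{t+1}-\beta_t-q\beta_{t-p}|\le C$. Let $\beta_t^\pm$ solve $\beta^\pm_{t+1}=\beta^\pm_t+q\beta^\pm_{t-p}$, with initial values $\beta_t\pm C/q$ on $T-p\le t\le T$. By induction,

$$\beta_t^-+C/q\le\beta_t\le\beta_t^+-C/q\qquad(t\ge T).$$

The companion matrix of this recursion is nonnegative and primitive, and its Perron root $\tau$ solves $\tau^{p+1}=\tau^p+q$. For large $T$, the sequences $\beta_t^\pm/\tau^t$ therefore have positive limits, whose ratio tends to one as $T\to\infty$. Hence $\beta_t/\tau^t$ has a positive finite limit, which proves (c).

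Finally, the matrices $E$ with $\mathbb R^p\times\{E\}\subset\mathcal Z$ form a proper algebraic set. For any other $E$, almost every $\xi$ satisfies $(\xi,E)\notin\mathcal Z$. Dominated convergence over $\|\xi\|\le1$ gives the density statement. ∎

**Remark.** Let $H=(I+E_0)^{-1}$ be positive definite, with $E_0$ nonsingular and indefinite. The second step is

$$s_1=-Hg_1\,\frac{g_1^\top s_0}{g_1^\top Hy_0}.$$

The denominator equals $-s_0^\top E_0Hs_0+o(\|x_0\|^2)$, so it changes sign on every small sphere of starting points. At its zeros, $g_1^\top s_0=-g_1^\top Hg_1\ne0$. Hence $s_1$ is arbitrarily long on suitable open sets of starting points, as claimed in Section 2.3.

### A.2: Proof of Theorem 2

**Part 1 (The order).** Consider a regular run with $c_t\ge c$. For large $t$, Condition (C1) gives $\|x_t\|/2\le\|g_t\|\le2\|x_t\|$ and $\|\eta_t\|\le L\max(\|x_t\|,\|x_{t+1}\|)$ for a constant $L$. Since $\|x_{t+1}\|\le2r_t(\|x_t\|+\|x_{t+1}\|)$,

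$$r_t\le1/6\quad\text{implies}\quad\|x_{t+1}\|\le3r_t\|x_t\|\le\|x_t\|/2.\tag{A.13}$$

Take $\alpha$ and $\kappa$ from Lemma 2, and define

$$\Phi_t=\operatorname{tr}|E_t|^\alpha+\frac{12L^\alpha}{1-2^{-\alpha}}\|x_t\|^\alpha.$$

If $r_t\le1/6$, Lemma 2 and (A.13) give $\Phi_{t+1}\le\Phi_t-\kappa r_t^\alpha$. If $r_t>1/6$ and $t$ is large, Lemma 2 gives $\Phi_{t+1}\le\Phi_t-\kappa r_t^\alpha/2$, because $x_t\to0$. Hence $\sum r_t^\alpha<\infty$. Since $\|E_{t+1}-E_t\|\le r_t/c$, the matrices converge. By (A.13), $\|x_{t+1}\|/\|x_t\|\to0$.

Now restart the index at a late iteration. Apply Lemma 3 with $b_j=L\|x_j\|$ for $j\ge0$, and with a large constant $b_j$ for $j<0$. With $\beta_t=-\log\|x_t\|$, we obtain

$$\beta_{t+1}\ge\beta_0+\sum_{j=0}^{t-p}\beta_j-C(t+1)\log(t+2),$$

where $C$ does not depend on the restart time. Choose that time so late that $\beta_0\ge1$ and

$$\beta_0\ge\sup_{t\ge0}\Big\{t+2+C(t+1)\log(t+2)-\sum_{j=0}^{t-p}j\Big\}.$$

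Define $\chi_0=1$ and $\chi_{t+1}=1+\sum_{j=0}^{t-p}\chi_j$. Induction gives $\beta_t\ge\chi_t+t$. We have $\chi_t=1$ for $t\le p$ and $\chi_{t+1}=\chi_t+\chi_{t-p}$ for $t\ge p$. Thus $\chi_t\ge\tau_p^{t-p}$, which proves (a).

**Part 2 (The limit).** We use an invariant cone, as in the stable manifold theorem. Pulling a null set back along the iteration follows the strategy of Lee et al. (2016) for saddle points.

*Step 1.* Fix $c>0$ and a symmetric matrix $E_*\ne0$. Let $\mathcal S(c,E_*,\rho)$ be the set of pairs $(x_0,E_0)$ whose run is infinite and satisfies, for all $t$,

$$c_t\ge c,\qquad\|x_t\|\le\rho,\qquad\|x_{t+1}\|\le\rho\|x_t\|,\qquad\|E_t-E_*\|\le\rho.$$

We show that this set is null when $\rho$ is small. Constants below depend on $c$, $E_*$ and $f$, but not on $\rho$.

Take two such runs, and mark the second with primes. Put

$$\Delta_t=x_t-x_t',\qquad X_t=\max(\|x_t\|,\|x_t'\|),\qquad Y_t=X_t\|E_t-E_t'\|.$$

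Each run satisfies $(I+E_t)x_{t+1}=E_tx_t-\{\dot f(x_t)-x_t\}$. Subtracting the two equations gives

$$\|(I+E_*)\Delta_{t+1}-E_*\Delta_t\|\le C\rho(\|\Delta_t\|+\|\Delta_{t+1}\|)+2Y_t.\tag{A.14}$$

The map $(w,u)\mapsto ww^\top/(w^\top u)$ is Lipschitz on the set where $\|u\|=1$, $0<\|w\|\le1$ and $|w^\top u|\ge c\|w\|$. Indeed, it equals $\|w\|$ times a bounded Lipschitz function of $(w/\|w\|,u)$. For small $\rho$, both runs lie in this set, and

$$\|w_t-w_t'\|+\|u_t-u_t'\|\le\frac{\|g_{t+1}-g_{t+1}'\|+3\|s_t-s_t'\|}{\max(\|s_t\|,\|s_t'\|)}\le\frac{C(\|\Delta_t\|+\|\Delta_{t+1}\|)}{X_t}.$$

Since $X_{t+1}\le\rho X_t$, it follows that

$$Y_{t+1}\le\rho\{Y_t+C(\|\Delta_t\|+\|\Delta_{t+1}\|)\}.\tag{A.15}$$

Let $\Pi$ be the orthogonal projection onto the range of $E_*$. Define

$$Z_t=\|\Pi\Delta_t\|,\qquad W_t=\|(I-\Pi)\Delta_t\|+\rho^{-1/2}Y_t,\qquad S_t=Z_t+W_t.$$

Project (A.14) onto the range and the kernel of $E_*$, and use (A.15). For some constant $C_1\ge1$,

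$$Z_t\le C_1Z_{t+1}+C_1\sqrt\rho\,(S_t+S_{t+1}),\qquad W_{t+1}\le C_1\sqrt\rho\,(S_t+S_{t+1}).$$

Suppose that $W_t\le Z_t$ and that $\rho$ is small. The second inequality gives $W_{t+1}\le2C_1\sqrt\rho\,(2Z_t+Z_{t+1})$. The first then gives $Z_t\le2C_1Z_{t+1}$, and hence $W_{t+1}\le Z_{t+1}$.

Thus $Z_0>W_0$ would force $Z_t\ge(2C_1)^{-t}Z_0$ for all $t$. This contradicts $Z_t\le2\rho^{t+1}$ when $\rho<1/(2C_1)$. Therefore

$$\|\Pi(x_0-x_0')\|\le\|(I-\Pi)(x_0-x_0')\|+\|E_0-E_0'\|.$$

So on $\mathcal S(c,E_*,\rho)$, the component $\Pi x_0$ is a Lipschitz function of the other coordinates. Since $\Pi\ne0$, the set is null. Fix such a radius $\rho(c,E_*)$.

*Step 2.* For each $c=1/k$ with $k$ a positive integer, cover the nonzero symmetric matrices by countably many open balls with centers $E_*$ and radii $\rho(c,E_*)$. By Part 1, a regular run with $\lim E_t\ne0$ eventually enters one of the corresponding null sets. By Lemma 4, the preimages of these sets under any number of iterations are null. A countable union proves (b). ∎

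### A.3: Proofs of Corollary 1 and Theorem 3

Let $P$ be the cubic Taylor term of $x\mapsto\mathcal L_0(\theta_0+\Omega^{-1/2}x)$. By (C4), $P\ne0$ and $A\to_p\Omega$. For any $\varepsilon\to0$, the quantity $\omega$ in (A.3), with $q=1$, tends to zero in probability.

**Part 1 (Corollary 1).** Appendix A.1 applies along every sequence satisfying (A.3). Its conclusions therefore hold whenever $(\varepsilon,\omega,x_0/\varepsilon,E_0)$ lies in a certain open neighborhood of $\{(0,0)\}\times\mathcal U_2$. In (a) and (2.2), $P$ is then the cubic term of the sample loss, which differs from the limiting one by $O(\omega)$.

Take $\varepsilon=\varepsilon_n$, and let $\Xi$ be the limit in the hypothesis. The quadruple converges in distribution to

$$\big(0,\ 0,\ \Omega^{1/2}\Xi,\ \Omega^{-1/2}B^{(0)}\Omega^{-1/2}-I\big).$$

For $B^{(0)}$ outside a proper algebraic set, this limit lies in the neighborhood almost surely. The portmanteau theorem completes the proof.

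**Part 2 (Theorem 3(a)).** On an event of probability arbitrarily close to one, $\|x_0\|+\|E_0\|\le C\delta_N$, the Hessian is $L$-Lipschitz near $0$, and $c_t$ is bounded below for $t<K$. By (A.1) and (A.2), $\|E_t\|+r_t=O(\delta_N)$ for $t<K$. Hence (A.13) applies.

Use Lemma 3 with $b_j=L\|x_j\|$ for $j\ge0$, and with $b_j$ a large multiple of $\delta_N$ for $j<0$. This gives

$$\|x_{t+1}\|\le C\|x_0\|\prod_{j=-p}^{t-p}b_j\qquad(t<K).$$

Since $a_{t+1}=1+\sum_{j=-p}^{t-p}a_j$, induction yields $\|x_t\|=O(\delta_N^{a_t})$ for $t\le K$.

**Part 3 (Theorem 3(b)).** We require $(\Omega^{1/2}\mu,\Omega^{-1/2}G\Omega^{-1/2})\in\mathcal U_1$, which excludes a proper algebraic set. Apply Step 1 of Part 2 in Appendix A.1 with $\varepsilon=1/n$, along almost surely convergent subsequences.

With probability tending to one, we obtain $\|x_0\|\asymp n^{-1}$. The ratio $\|x_{t+1}\|/\|x_t\|$ is of exact order $n^{-1}$ for $0\le t\le p$, and of exact order $\|x_{t-p}\|$ for $t>p$. The constants are nonrandom. Hence $\|x_K\|\asymp n^{-a_K}$. ∎

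## Appendix B: Auxiliary Lemmas

**Lemma 1.** *Given $\xi_0=\xi$ and a symmetric $F_0=F$, define*

$$\xi_{t+1}=F_t\xi_t,\qquad F_{t+1}=F_t-\frac{\xi_{t+1}\xi_{t+1}^\top}{\xi_t^\top\xi_{t+1}}\qquad(0\le t<p).\tag{B.1}$$

*Suppose that the denominators are nonzero, and let $\xi_{p+1}$ be the generalized cross product of $\xi_1,\dots,\xi_{p-1}$. Then the vectors $z_t=\xi_t/\|\xi_t\|$, extended periodically, form a Napier cycle. The set $\mathcal U_0$ of such pairs $(\xi,F)$ with $P(z_t)\ne0$ for all $t$ is nonempty and Zariski open.*

*Proof.* We have $F_{j+1}\xi_j=0$. If $F_t\xi_j=0$, then $\xi_{t+1}^\top\xi_j=0$ and $F_{t+1}\xi_j=0$. So nonadjacent vectors among $\xi_0,\dots,\xi_p$ are orthogonal.

The matrix $(\xi_{i+1}^\top\xi_j)_{0\le i,j<p}$ is thus triangular and nonsingular. Hence $\xi_0,\dots,\xi_{p-1}$ and $\xi_1,\dots,\xi_p$ are both bases. It follows that $\xi_{p+1}$ is nonzero and is orthogonal to neither $\xi_0$ nor $\xi_p$. This gives the cycle.

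The set $\mathcal U_0$ is defined by the successive nonvanishing of rational functions, so it is Zariski open. To see that it is nonempty, let $e_i$ be the coordinate vectors and take

$$\xi_0=e_1,\qquad\xi_t=e_t+e_{t+1}\ \ (0<t<p),\qquad\xi_p=e_p,\qquad F_t=\sum_{i=t+1}^p\xi_i\xi_i^\top.$$

These satisfy (B.1). Almost every rotation of this example avoids the zero set of $P$. ∎

For a symmetric matrix $E$ with eigenvalues $\lambda_i$, write $\operatorname{tr}|E|^\alpha=\sum_i|\lambda_i|^\alpha$. Ye et al. (2021) use trace and determinant potentials for SR1 when $E$ is positive semidefinite. The next lemma allows $E$ to be indefinite.

**Lemma 2.** *Let $0<c\le1$ and $\alpha=c/2$. There is $\kappa>0$, depending only on $c$, such that (A.1) and $c_t\ge c$ imply*

$$\operatorname{tr}|E_{t+1}|^\alpha\le\operatorname{tr}|E_t|^\alpha-\kappa r_t^\alpha+12\|\eta_t\|^\alpha.$$

*Proof.* Drop the index, and write $E^+$ for $E_{t+1}$. We use the inequality $\operatorname{tr}|X+Y|^\alpha\le\operatorname{tr}|X|^\alpha+\operatorname{tr}|Y|^\alpha$, valid for $0<\alpha\le1$ (Rotfel'd, 1967).

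The matrix $D=\eta u^\top+u\eta^\top-(\eta^\top u)uu^\top$ satisfies $Du=\eta$ and $\operatorname{tr}|D|^\alpha\le6\|\eta\|^\alpha$. Subtracting $D$ from both $E$ and $E^+$ reduces the claim to the case $\eta=0$, with $w$ unchanged.

In that case $w=-Eu$. For $z>0$, define

$$\psi(z)=\left|\frac{\det(E^++\mathrm izI)}{\det(E+\mathrm izI)}\right|=\left|1+\frac{w^\top(E+\mathrm izI)^{-1}w}{w^\top u}\right|=\frac{z\,|u^\top E(E+\mathrm izI)^{-1}u|}{|w^\top u|}.$$

The last two expressions give $\psi(z)\le1+r/(cz)$ and $\psi(z)\le z/(cr)$.

By scaling, there is $C_\alpha>0$ such that $|\lambda|^\alpha=C_\alpha\int_0^\infty\log|1+\lambda/(\mathrm iz)|\,z^{\alpha-1}dz$ for all real $\lambda$. Use the second bound on $\psi$ for $z<cr$ and the first for $z>cr$. This gives

$$\operatorname{tr}|E^+|^\alpha-\operatorname{tr}|E|^\alpha=C_\alpha\int_0^\infty\log\psi(z)\,z^{\alpha-1}dz\le C_\alpha(cr)^\alpha\Big\{-\frac1{\alpha^2}+\frac1{c^2(1-\alpha)}\Big\}.$$

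The term in braces is at most $-2/c^2$. ∎

**Lemma 3.** *Suppose that $c_i\ge c$ for $0\le i\le t$. Let $b_{-p}\ge\dots\ge b_t$ satisfy $\|E_0\|\le b_{-1}$ and $\|\eta_j\|\le b_j$ for $0\le j\le t$. Then*

$$\prod_{i=0}^tr_i\le\Big(\frac{4\sqrt{t+1}}{c}\Big)^{t+1}\prod_{j=-p}^{t-p}b_j.$$

*Proof.* Let $\Gamma$ be the symmetric matrix with entries $\Gamma_{ij}=u_i^\top(\eta_j-E_0u_j)$ for $0\le j\le i\le t$. Up to scaling, it is the middle matrix in the compact SR1 representation of Byrd, Nocedal and Schnabel (1994). Since $\eta_j=E_{j+1}u_j$,

$$\Gamma_{ij}=\sum_{l\le\min(i,j)}\frac{(w_l^\top u_i)(w_l^\top u_j)}{w_l^\top u_l}.$$

This is a triangular factorization with pivots $w_l^\top u_l$. Hence $|\det\Gamma|=\prod_{l=0}^tc_lr_l$.

Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'_{ij}=(\eta_i-E_0u_i)^\top u_j$ for all $i,j$. Then $\Gamma'$ has rank at most $p$, and its entries are bounded by $2b_{-1}$. The entry $\Gamma''_{ij}$ is zero for $i\le j$ and equals $u_i^\top\eta_j-\eta_i^\top u_j$ for $i>j$. So the entries in column $j$ of $\Gamma''$ are bounded by $2b_j$.

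Expand the determinant by columns into $2^{t+1}$ terms. A nonzero term takes $k\le p$ columns from $\Gamma'$. By Hadamard's inequality and the monotonicity of $b_j$, its modulus is at most

$$(2\sqrt{t+1})^{t+1}\,b_{-1}^k\prod_{j=0}^{t-k}b_j\le(2\sqrt{t+1})^{t+1}\prod_{j=-p}^{t-p}b_j.$$

Summing the terms proves the lemma. ∎

**Lemma 4.** *Under (C3), the preimage of a null set under the one-step map $(x,B)\mapsto(x^+,B^+)$ is null.*

*Proof.* The map is smooth on an open domain. It suffices to show that its derivative is nonsingular almost everywhere. Let $g=\dot f$ and $J=B^+-\ddot f(x)$.

Consider a variation with $dx^+=0$ and $dB^+=0$. Differentiating the secant equation $B^+(x^+-x)=g(x^+)-g(x)$ gives $J\,dx=0$. If $J$ is nonsingular, then $dx=0$. Since $B^+-B$ is a function of $(x,x^+)$ alone, $dB=0$ as well. It remains to show that $\det J\ne0$ almost everywhere.

Fix $x$ with $g(x)\ne0$. The map $B\mapsto s=-B^{-1}g(x)$ is a submersion, and its fibers are open subsets of the affine spaces $\{B:Bs=-g(x)\}$. On a fiber, $J$ is a translate of $B$. It ranges over an open subset of the symmetric matrices satisfying $Js=b$, where

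$$b=g(x+s)-g(x)-\ddot f(x)s.$$

By (C3), $b\ne0$ for almost every $s$. In that case the affine space contains a nonsingular matrix, namely a multiple of a reflection or of the identity. So $\det J\ne0$ almost everywhere on the fiber. Fubini's theorem completes the proof. ∎
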